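# Secure Coded Distributed Computing with Reusable Keys

Claude

*Autonomous unpublished manuscript*

**Abstract**—The secure MapReduce scheme of Sasi and Günlü hides the *intermediate values (IVs)* from an eavesdropper and from the nodes they are not meant for, but it spends its keys on one job. We ask how much the nodes must store if a single placement is to serve any number of jobs with linear map functions. Storage is read-only, each shuffle depends only on the current job, secrecy is perfect, and nodes do not collude. For $K$ nodes and each $\gamma\in\{2,\dots,K\}$, we give a scheme with communication load $L=1/(\gamma-1)$ in which each node stores $M=\gamma$ times the size of the data set. Our main result is the converse $M\ge 1+1/L-o(1)$, as the ratio of file length to IV length grows with $K$ fixed. It holds for arbitrary, possibly nonlinear, placement and shuffling. In this limit the minimum storage is therefore determined exactly at the loads $1/(\gamma-1)$, and to within an additive $0.172$ at every other feasible load.

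**Index Terms**—Coded distributed computing, MapReduce, information-theoretic security, key reuse, converse bounds.

## I. Introduction

A MapReduce job turns input files into *intermediate values (IVs)*, shuffles the IVs among the nodes, and reduces them to outputs. Li et al. [1] showed that redundant storage lets one coded transmission serve several nodes during the shuffle. Such schemes can be described by *placement delivery arrays (PDAs)* [2], [3]. Sasi and Günlü [4] made the PDA schemes secure for linear map functions. Their nodes store secret shares of the files and encrypt each transmission with a one-time key. An eavesdropper then learns nothing about the IVs, and a node learns nothing about the IVs of the other nodes.

The shares in [4] do not depend on the map functions, so they could serve later jobs on the same files. The keys cannot, because adding the transcripts of two jobs cancels them. The closest work in coded caching also protects a single delivery. This includes secure delivery [5], secrecy against other users [6], and its device-to-device version [7], for which those papers prove order optimality. Fang, Liu and Kang [8] recently found the exact tradeoff for three users. For linear function retrieval [9], Yan and Tuninetti [10] describe a cheap way to update keys between deliveries, and note that it gives up perfect security. We know of no work in either setting on the cost of perfect secrecy without new keys.

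In this paper, we ask *how much storage is needed to keep the communication load of [4] when one placement must remain secure for all jobs.* For a PDA in which every integer occurs $\gamma\ge2$ times, and for files much longer than the IVs, the answer is $\gamma$ times the size of the data set per node. For a single job, the shares a node needs at a given load shrink as nodes are added. With reusable keys, adding nodes does not help.

The scheme pads the files before they are mapped, as in one-time inner-product encryption [11], and then uses the multicasts of [1]. The main contribution is the converse, which makes no assumption on the form of the stored data or of the messages. It borrows two general ideas: conditioning on a random number of observations makes further observations nearly independent [12], [13], and entropies of overlapping families can be compared by the chain rule, as in Shearer's lemma [14].

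## II. Background and Preliminaries

### A. MapReduce Framework

Write $[K]=\{1,\dots,K\}$ and $x^+=\max\{x,0\}$. There are $K\ge2$ nodes and $N$ files $W=(W_1,\dots,W_N)$, independent and uniform on $\mathbb F_2^w$. A *job* is a public tuple $\mathbf g=(g_1,\dots,g_K)$ of linear map functions $g_k:\mathbb F_2^w\to\mathbb F_2^t$, where $t\le w$. As in [1], [4], node $k$ must obtain all of its IVs,
$$g_k(W)=(g_k(W_1),\dots,g_k(W_N)).$$

Before any job is known, a dealer gives node $k$ a string $\mathcal M_k$ of fixed length. The strings are arbitrary functions of $W$ and of the dealer's private randomness, and they are never modified. Each job then runs as follows.

1. **Map and Shuffle Phases:** Node $k$ broadcasts a string $X_k^{\mathbf g}$. It is an arbitrary function of $(\mathbf g,\mathcal M_k)$, and its length depends only on $\mathbf g$ and $k$. Let $X^{\mathbf g}=(X_1^{\mathbf g},\dots,X_K^{\mathbf g})$.
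2. **Reduce Phase:** Node $k$ decodes its IVs, so that $H(g_k(W)\mid \mathcal M_k,X^{\mathbf g})=0$, and applies its reduce function to them.

**Definition 1.** (Storage Load) The storage load is $M=\sum_k|\mathcal M_k|/(KNw)$, where $|\cdot|$ denotes length in bits. It is the average storage of a node, keys included, in units of the whole data set.

**Definition 2.** (Communication Load) The communication load is $L=\max_{\mathbf g}\sum_k|X_k^{\mathbf g}|/(KNt)$.

### B. Placement Delivery Array

**Definition 3.** (PDA [2]) A $(K,F,Z,S)$ PDA is an $F\times K$ array with entries in $[S]\cup\{*\}$ such that:

- every column has $Z$ stars;
- every $s\in[S]$ occurs;
- two occurrences of the same integer lie in different rows and columns, and the other two corners of the rectangle they span are stars.

Let $U_s$ be the set of columns containing $s$, and let $\gamma_s=|U_s|$. The PDA is *$\gamma$-regular* if $\gamma_s=\gamma$ for all $s$. For each $\gamma\in\{2,\dots,K\}$ there is a $\gamma$-regular PDA with $Z/F=(\gamma-1)/K$, which describes the Maddah-Ali–Niesen (MAN) caching scheme [2].

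**Example 1.** The following array is a $3$-regular $(3,3,2,1)$ PDA:
$$\begin{pmatrix}1&*&*\\ *&1&*\\ *&*&1\end{pmatrix}.$$

## III. Main Results

Definition 4 extends the two security requirements of [4] to many jobs. Theorem 1 gives a scheme and Theorem 2 gives the converse. They are proved in Sections IV and V.

**Definition 4.** (Reusable Scheme) For a set $\mathcal G$ of jobs, let $X^{\mathcal G}=(X^{\mathbf g})_{\mathbf g\in\mathcal G}$. A scheme is *reusable* if, for every $\mathcal G$ and every $k\in[K]$,
$$I(W;X^{\mathcal G})=0,\tag{1}$$
$$I\big(W;\mathcal M_k,X^{\mathcal G}\,\big|\,(g_k(W))_{\mathbf g\in\mathcal G}\big)=0.\tag{2}$$

For one job, (1) implies secure data shuffling in the sense of [4]. Condition (2) implies secure coded computing whenever the IVs of different nodes are independent, which that notion itself forces. We protect $W$ because every bit of $W$ belongs to an IV of some job.

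**Theorem 1.** *Take a $(K,F,Z,S)$ PDA with $\gamma_s\ge2$ for all $s$. Let $N=\eta(F-Z)$, where $\eta$ is a positive integer such that every $\gamma_s-1$ divides $\eta t$. Then there is a reusable scheme with*
$$M=\frac{1}{K(F-Z)}\sum_{s=1}^S\gamma_s^2,\qquad L=\frac{1}{K(F-Z)}\sum_{s=1}^S\frac{\gamma_s}{\gamma_s-1}.\tag{3}$$
*In particular, a $\gamma$-regular PDA gives $M=\gamma$ and $L=1/(\gamma-1)$.*

**Remark 1.** The communication load in (3) equals that of [4, Theorem 2] for the same PDA. With the MAN array, a node in [4] stores shares of size $\frac{\gamma-1}{K-\gamma+1}$ and, for each job, keys of size $\frac{\gamma}{\gamma-1}\cdot\frac tw$, in units of the data set. Theorem 1 uses less storage than a stock of such keys once there are at least $(\gamma-1)w/t$ jobs.

**Theorem 2.** *(a) Every reusable scheme has $L\ge1/(K-1)$ and $M\ge2$.*

*(b) For all $K\ge2$, $L>0$ and $\epsilon>0$ there is an $n_0$, independent of $N$ and $t$, such that every reusable scheme with $w/t\ge n_0$ and communication load at most $L$ has*
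$$M\ge1+\frac1L-\epsilon .$$

Let $M^*(L)$ be the limit, as $n\to\infty$, of the infimum storage load of reusable schemes with $w/t\ge n$ and communication load at most $L$. Here $K$ is fixed, and $N$ and $t$ are free.

**Corollary 1.** *For every $\gamma\in\{2,\dots,K\}$,*
$$M^*\!\left(\frac1{\gamma-1}\right)=\gamma .$$
*Moreover, $M^*(L)=2$ for $L\ge1$. For $2\le\gamma<K$ and $1/\gamma\le L\le1/(\gamma-1)$,*
$$0\le M^*(L)-\Big(1+\frac1L\Big)\le\big(\sqrt\gamma-\sqrt{\gamma-1}\big)^2<0.172 .$$

*Proof.* The lower bounds follow from Theorem 2, and the MAN arrays attain the stated equalities by Theorem 1. Stacking copies of a $\gamma$-regular and a $(\gamma+1)$-regular PDA, with disjoint sets of integers, gives a PDA. Theorem 1 thus attains every rational point of the segment $M=2\gamma-\gamma(\gamma-1)L$ over the stated range of $L$. Finally, $\gamma(\gamma-1)L+1/L\ge2\sqrt{\gamma(\gamma-1)}$. ∎

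We do not determine $M^*(L)$ exactly between these loads. The threshold $n_0$ given by our proof is very large, and we have not optimized it.

**Remark 2.** The tradeoff is caused by (2). Under (1) alone, a node can still recover $W$ from a transcript that is independent of $W$, so $M\ge1$. Storing all files at every node then gives $M=1$ and $L=0$.

**Remark 3.** A job counter does not help. Suppose that the encoders and decoders may depend on a job's position in the sequence of jobs, and that secrecy holds for every finite sequence. There are finitely many possible encoder tuples, so each job has one that is used at infinitely many positions. Keep that one. Any nonempty $\mathcal G$ can be arranged, with repetitions, in a sequence in which each of its jobs occurs at such a position. The retained encoders therefore form a reusable scheme. Nodes that rewrite their storage, consult the map functions of earlier jobs, or collude are outside our model.

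**Example 2.** Take the PDA of Example 1, one file $W$, and even $t$. The dealer draws independent uniform keys $V_1,V_2,V_3\in\mathbb F_2^w$, sets $A_k=W\oplus V_k$, and places
$$\mathcal M_1=(V_1,A_2,A_3),\qquad \mathcal M_2=(A_1,V_2,A_3),\qquad \mathcal M_3=(A_1,A_2,V_3).$$
For a job $\mathbf g$, split $g_k(A_k)$ into halves $c_k^j$, $j\ne k$. The nodes send
$$X_1=c_2^1\oplus c_3^1,\qquad X_2=c_1^2\oplus c_3^2,\qquad X_3=c_1^3\oplus c_2^3 .$$
Node 1 cancels $c_3^2$ and $c_2^3$, obtains $g_1(A_1)$, and adds $g_1(V_1)$ to get $g_1(W)$. However many jobs are run, it sees $A_1$ only through its own map functions. Here $M=3$ and $L=1/2$. By Corollary 1, for long files no larger network achieves this load with less storage per node. ∎

## IV. Proof of Theorem 1

Let $S_k$ be the set of the $F-Z$ integers in column $k$. For each $k$, partition the files into batches $W^{k,s}$, $s\in S_k$, of $\eta$ files each. A map function acts on a batch file by file.

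### A. Map Phase of Theorem 1

For every $k$ and $s\in S_k$, the dealer draws an independent uniform key $V_{k,s}\in(\mathbb F_2^w)^\eta$ and sets $A_{k,s}=W^{k,s}\oplus V_{k,s}$. Node $k$ stores
$$\mathcal M_k=\{V_{k,s}:s\in S_k\}\cup\{A_{j,s}:s\in S_k,\ j\in U_s\setminus\{k\}\}.$$
For a job $\mathbf g$, it computes $g_k(V_{k,s})$ for its keys and $c_{j,s}=g_j(A_{j,s})$ for the padded batches it holds. The integer $s$ contributes $\gamma_s\eta w$ bits to each of $\gamma_s$ nodes. This gives the storage load in (3).

### B. Shuffle and Reduce Phases of Theorem 1

Split $c_{k,s}$ into $\gamma_s-1$ equal packets $c_{k,s}^j$, $j\in U_s\setminus\{k\}$. For each $s\in S_j$, node $j$ broadcasts
$$X_{j,s}=\bigoplus_{k\in U_s\setminus\{j\}}c_{k,s}^j .$$
A node $k\in U_s\setminus\{j\}$ knows every term except $c_{k,s}^j$. It therefore recovers all of $c_{k,s}$, and then $g_k(W^{k,s})=c_{k,s}\oplus g_k(V_{k,s})$. The integer $s$ causes $\gamma_s$ transmissions of $\eta t/(\gamma_s-1)$ bits. This gives the communication load in (3).

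### C. Proof of Secrecy of Theorem 1

All messages of all jobs are functions of the $A_{k,s}$. These are jointly uniform and independent of $W$, so (1) holds.

Fix $k$, and let $E_k$ consist of all keys $V_{k,s}$ and all $A_{j,s}$ with $j\ne k$. Each key enters $E_k$ exactly once, so $E_k$ is uniform and independent of $W$. It remains independent of $W$ given any function of $W$. Now $\mathcal M_k$ is part of $E_k$, and $c_{k,s}=g_k(W^{k,s})\oplus g_k(V_{k,s})$. Hence $(\mathcal M_k,X^{\mathcal G})$ is a function of $E_k$ and $(g_k(W))_{\mathbf g\in\mathcal G}$, which proves (2). ∎

## V. Proof of Theorem 2

### A. Proof of Part (a)

Applying (2) to the all-zero job gives $I(W;\mathcal M_k)=0$. In a job with surjective map functions, node $k$ must therefore receive at least $Nt$ bits from the other nodes. Summing over $k$ gives $L\ge1/(K-1)$.

For $0\le k\le K$, let $P_k$ consist of the messages of all jobs with $g_j=0$ for $j>k$, and let $P=P_K$. By (2), $(P_{k-1},\mathcal M_k)$ is independent of $W$, whereas $(P_k,\mathcal M_k)$ determines $W$. Thus $H(P_k\mid P_{k-1})\ge H(W)$, and $H(P)\ge KH(W)$. By (1),
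$$H(\mathcal M_k)\ge I(P;\mathcal M_k\mid W)=I(P;\mathcal M_k,W)=I(P;\mathcal M_k)+H(W).$$
The term $I(P;\mathcal M_k)$ is at least the entropy of the messages in $P$ sent by node $k$, so these terms sum to at least $H(P)$. Hence $\sum_kH(\mathcal M_k)\ge2KH(W)$, and $M\ge2$. ∎

### B. The Cost of a New Request

For part (b), fix $K$, $L$ and $M$. Take a sequence of reusable schemes with loads at most $L$ and $M$, along which $n=\lfloor w/t\rfloor\to\infty$. The values of $N$ and $t$ may vary along the sequence. It suffices to show that $M\ge1+1/L$.

From now on, entropy is measured in units of $Nt$ bits. The messages of one job have entropy at most $KL$. Also,
$$\sum_kH(\mathcal M_k)\le H_0:=KM(n+1),$$
so every collection of messages has entropy at most $H_0$.

Cut the first $nt$ bits of a file into $n$ segments of $t$ bits. A vector $u\in\mathbb F_2^n$ defines the map function that adds the segments selected by $u$. We call $u$ a *request* and write $W[u]$ for its $N$ IVs. If $u$ lies outside the span of some other requests, then $W[u]$ has entropy $1$ and is independent of their IVs. We use only jobs $\mathbf u=(u_1,\dots,u_K)$ made of such requests.

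**Lemma 1.** *Let $\mathcal G$ be a set of jobs, let $Q=X^{\mathcal G}$, and let $\mathbf u$ be a job. Put $\chi=1$ if $u_k$ is outside the span of the requests of node $k$ in $\mathcal G$, and $\chi=0$ otherwise. Then*
$$H(X^{\mathbf u}\mid Q,\mathcal M_k,W)+H(X_k^{\mathbf u}\mid Q)+\chi\le H(X^{\mathbf u}\mid Q).$$

*Proof.* We have
$$I(X^{\mathbf u};\mathcal M_k,W\mid Q)=I(X^{\mathbf u};\mathcal M_k\mid Q)+I(X^{\mathbf u};W\mid Q,\mathcal M_k).$$
The first term is at least $H(X_k^{\mathbf u}\mid Q)$, since $X_k^{\mathbf u}$ is a function of each of $X^{\mathbf u}$ and $\mathcal M_k$. By decodability, the second is at least $H(W[u_k]\mid Q,\mathcal M_k)$. If $\chi=1$, condition further on the IVs of node $k$ in $\mathcal G$. By (2), the resulting entropy is $1$. ∎

A node can make only $n$ linearly independent requests, so a direct use of Lemma 1 gains the term $\chi$ at most $n$ times. The rest of the proof also charges dependent requests. Against a suitable random background of jobs, a dependent request is distributed almost like a new request whose new part has just been added to the background.

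### C. Random Jobs

Fix integers $T\ge\max\{L,1/L\}$ and $R\ge1$. Put
$$D=T^2,\qquad \ell=2^DR+T,\qquad b=\lceil n^{2/3}\rceil .$$
We write $x\lesssim y$ if $x\le y+C/R+o(1)$. Here $C$ depends only on $K,L,M,T$, and $o(1)$ tends to zero as $n\to\infty$ with these parameters and $R$ fixed. The number of such inequalities that we add together will depend only on $K$ and $T$.

A *generator* has a node $j\in[K]$, a *pattern* $c\in\mathbb F_2^D$, and a vector in $\mathbb F_2^n$. Its *type* is $(j,c)$. The vectors of distinct generators are always independent and uniform. A *list* $\mathcal H$ is a multiset of types, with at most $T+1$ entries for each node. We write $\mathcal H+a$ for the list with one more entry $a$, and use the same letter for an entry and its generator.

*Experiment $\mathcal H$* is independent of the files and the dealer, and is defined as follows.

1. **Open generators.** Choose $m$ uniformly from $\{b,\dots,n-b-1\}$. For each type $(j,c)$, independently choose $\xi_{j,c}$ uniformly from $\{0,\dots,R-1\}$. The set $\mathcal O$ of open generators has $\xi_{j,c}$ generators of type $(j,c)$ for $c\neq0$, and $m+\xi_{j,0}$ generators of type $(j,0)$.
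2. **Hidden generators.** There is one further generator for each entry of $\mathcal H$.
3. **Background.** A *selection* chooses at most $\ell$ open generators at each node. It defines the job in which each node requests the sum of its chosen vectors. The background $B=B(\mathcal O)$ is the family of messages of these jobs, indexed by the selections. Patterns play no role in it.
4. **Test jobs.** In test job $i\in[D]$, node $j$ requests the sum of the vectors of its generators, open or hidden, whose pattern has $c_i=1$. Let $Y^i$ be the messages of this job and $Y_k^i$ the message of node $k$. Put $Q^i=(B,Y^1,\dots,Y^{i-1})$.

Entropies are computed for a fixed outcome of the experiment, so that all jobs are fixed. The symbols $\bar H$ and $\bar I$ denote averages over the outcomes. Define
$$\mu_i(\mathcal H)=\bar H(Y^1,\dots,Y^i\mid B),\qquad \partial_a\mu_i(\mathcal H)=\mu_i(\mathcal H+a)-\mu_i(\mathcal H).$$
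Then $0=\mu_0\le\mu_1\le\dots\le\mu_D$ and $\mu_i\le iKL$.

Let $\mathbf x\in\mathbb Z_{\ge0}^K$ count the open generators at each node, and let $\mathbf 1$ be the all-one vector. Suppose that $\Phi:\mathbb Z_{\ge0}^K\to[0,H_0]$ is nondecreasing and $\theta\in[T]$. For any fixed values of the $\xi_{j,c}$, telescoping over $m$ gives
$$\mathbb E_m\big[\Phi(\mathbf x+\theta\mathbf 1)-\Phi(\mathbf x)\big]\le\frac{\theta H_0}{n-2b}=\theta KM+o(1).\tag{4}$$

To *open* a hidden generator $a$ means to replace $B(\mathcal O)$ by $B(\mathcal O\cup\{a\})$ while keeping the test jobs.

**Lemma 2.** *Consider the entropy of some test messages given the background, and possibly also given other test messages, $\mathcal M_k$ and $W$. Its average in experiment $\mathcal H+a$ with $a$ opened differs from its average in experiment $\mathcal H$ by at most $DKL/R$. If two generators are added and opened, the difference is at most $2DKL/R$.*

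*Proof.* Experiment $\mathcal H+a$ with $a$ opened is experiment $\mathcal H$ with one of the variables $\xi_{j,c}$ increased by one. This changes the law of that variable by $1/R$ in total variation. The entropy always lies in $[0,DKL]$. For two generators, make two such shifts. ∎

### D. Diminishing Returns

**Lemma 3.** *(i) The value $\mu_i(\mathcal H)$ depends on $\mathcal H$ only through the span of its patterns at each node.*

*(ii) If $\mathcal H'\subseteq\mathcal H$ and $\mathcal H+a$ is a list, then $\partial_a\mu_i(\mathcal H)\lesssim\partial_a\mu_i(\mathcal H')$.*

*Proof.* (i) Arrange the $D$ test requests of a node as the rows of a $D\times n$ matrix. Its hidden generators contribute $\sum_a c(a)u(a)^{\mathsf T}$, where $c(a)$ and $u(a)$ are the pattern and vector of $a$. The $n$ columns of this sum are independent and uniform on the span of the $c(a)$. The sums for different nodes are independent of each other and of the open generators.

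(ii) Removing entries one at a time, we may assume that $\mathcal H=\mathcal H'+a'$. Work in experiment $\mathcal H'+a+a'$. Let $B_a$, $B_{a'}$ and $B_{aa'}$ be the backgrounds after opening the indicated generators. We first show that
$$\bar I(B_a;B_{a'}\mid B)\lesssim0.\tag{5}$$

Let $j$ and $j'$ be the nodes of $a$ and $a'$, possibly equal. Let $h(\mathbf x)$ be the average entropy of a background whose numbers of generators are given by $\mathbf x$. This function is nondecreasing, with values in $[0,H_0]$. Write $\delta_j$ for the $j$th unit vector of $\mathbb Z^K$, and put $\Delta(\mathbf x)=h(\mathbf x+\delta_{j'})-h(\mathbf x)\ge0$. Both $B_a$ and $B_{a'}$ contain $B$ and are contained in $B_{aa'}$. Hence
$$\bar I(B_a;B_{a'}\mid B)=\mathbb E\big[\Delta(\mathbf x)-\Delta(\mathbf x+\delta_j)\big]+\bar H(B_{aa'}\mid B_a,B_{a'}).\tag{6}$$

In the first term of (6), the average over $\xi_{j,0}$ telescopes to at most $\Delta(\mathbf x^0)/R$, where $\mathbf x^0$ is $\mathbf x$ with $\xi_{j,0}$ set to zero. Since $\Delta(\mathbf x^0)\le h(\mathbf x^0+\mathbf 1)-h(\mathbf x^0)$, (4) bounds this term by $KM/R+o(1)$.

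For the second term, fix the numbers of generators. Enumerate the selections from $\mathcal O\cup\{a,a'\}$, and let $X_{(1)},X_{(2)},\dots$ be their messages. Let $p$ range over the ordered pairs of distinct generators of this set, the first at node $j$ and the second at node $j'$. Let $\mathcal E_p$ be the set of selections that use both members of $p$. A selection belongs to at most $\ell^2$ of these sets. Therefore
$$\sum_pH\big((X_{(e)})_{e\in\mathcal E_p}\,\big|\,(X_{(e)})_{e\notin\mathcal E_p}\big)\le\sum_p\sum_{e\in\mathcal E_p}H\big(X_{(e)}\mid X_{(1)},\dots,X_{(e-1)}\big)\le\ell^2H_0 .$$
There are at least $b^2$ pairs. The terms on the left have equal averages, because the vectors are independent and identically distributed and the background ignores patterns. The term for $p=(a,a')$ is $H(B_{aa'}\mid B_a,B_{a'})$. So the second term of (6) is at most $\ell^2H_0/b^2=o(1)$. This proves (5).

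Now put $Y=(Y^1,\dots,Y^i)$. For every outcome,
$$\begin{aligned}H(Y\mid B)-H(Y\mid B_a)&=I(Y;B_a\mid B)\\&\le I(B_{a'};B_a\mid B)+I(Y;B_a\mid B_{a'})\\&\le I(B_{a'};B_a\mid B)+H(Y\mid B_{a'})-H(Y\mid B_{aa'}).\end{aligned}$$
Take averages and use (5). By Lemma 2, and up to the permitted error, the left side becomes $\partial_a\mu_i(\mathcal H'+a')$ and the last two terms become $\partial_a\mu_i(\mathcal H')$. ∎

### E. A Bound on the Storage Load

Let $e_i$ be the $i$th unit vector of $\mathbb F_2^D$. A hidden generator of type $(k,e_i)$ affects only the request of node $k$ in test job $i$.

**Lemma 4.** *If $\mathcal H$ has exactly $\theta\in[T]$ entries at each node, then*
$$\theta KM\gtrsim\mu_D(\mathcal H)+\sum_{i=1}^D\Big(K-\sum_{k=1}^K\partial_{(k,e_i)}\mu_i(\mathcal H)\Big)^+.\tag{7}$$

*Proof.* We bound the following quantity of experiment $\mathcal H$ from both sides:
$$J=\sum_k\bar I(Y^1,\dots,Y^D;\mathcal M_k,W\mid B)=\sum_{k}\sum_i\bar I(Y^i;\mathcal M_k,W\mid Q^i).$$

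*Upper bound.* Let $\Phi(\mathbf x)$ be the average of $\sum_kI(B;\mathcal M_k,W)$ for a background whose numbers of generators are given by $\mathbf x$. It is nondecreasing. By (1),
$$I(B;\mathcal M_k,W)=I(B;\mathcal M_k\mid W)\le H(\mathcal M_k),$$
so $\Phi\le H_0$. Every test request is a sum of at most $\ell$ generator vectors of its node. Thus, after all hidden generators are opened, the background contains $B$ and all test messages. By (4),
$$J\le\mathbb E\big[\Phi(\mathbf x+\theta\mathbf 1)-\Phi(\mathbf x)\big]\lesssim\theta KM .$$

*Lower bound.* Fix $k$ and $i$, and consider experiment $\mathcal H+a$ with $a=(k,e_i)$. Node $k$ has at most $n-b+\ell$ other generators. With probability at least $1-2^{\ell-b}$, the vector of $a$ lies outside the span of their vectors. In that case, the request of node $k$ in test job $i$ lies outside the span of its requests in the background and in the earlier test jobs. Lemma 1 gives, in experiment $\mathcal H+a$,
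$$\bar H(Y^i\mid Q^i,\mathcal M_k,W)+\bar H(Y_k^i\mid Q^i)+1\lesssim\mu_i(\mathcal H+a)-\mu_{i-1}(\mathcal H+a).\tag{8}$$

Opening $a$ can only decrease the two entropies on the left of (8). By Lemma 2, we may therefore replace them by the same expressions in experiment $\mathcal H$. On the right, $\mu_{i-1}(\mathcal H+a)=\mu_{i-1}(\mathcal H)$, since $a$ does not enter the first $i-1$ test jobs. So the right side equals $\bar H(Y^i\mid Q^i)+\partial_a\mu_i(\mathcal H)$, with the entropy taken in experiment $\mathcal H$. Rearranging gives, in experiment $\mathcal H$,
$$\bar I(Y^i;\mathcal M_k,W\mid Q^i)\gtrsim\bar H(Y_k^i\mid Q^i)+\big(1-\partial_{(k,e_i)}\mu_i(\mathcal H)\big)^+.$$
The positive part is justified because the left side is always at least $\bar H(Y_k^i\mid Q^i)$, by Lemma 1.

Sum over $k$ and $i$. We have $\sum_k\bar H(Y_k^i\mid Q^i)\ge\mu_i(\mathcal H)-\mu_{i-1}(\mathcal H)$, and the positive part is subadditive. Hence $J$ is at least the right side of (7), up to the permitted error. ∎

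### F. Proof of Part (b)

Choose independent uniform patterns $c_{k,\theta}\in\mathbb F_2^D$ for $k\in[K]$ and $\theta\in[T]$. For $0\le\theta\le T$, let $\mathcal H_\theta$ be the list of all $(k,c_{k,\theta'})$ with $\theta'\le\theta$, and put
$$f_i(\theta)=\mathbb E\,\mu_i(\mathcal H_\theta).$$
For $\theta\ge1$, let $\mathcal H_{\theta,k}$ consist of $\mathcal H_{\theta-1}$ and the entries $(j,c_{j,\theta})$ with $j\le k$. Thus $\mathcal H_{\theta,0}=\mathcal H_{\theta-1}$ and $\mathcal H_{\theta,K}=\mathcal H_\theta$.

The list $\mathcal H_\theta$ contains $(k,c_{k,\theta})$. So the two parts of Lemma 3 give
$$\partial_{(k,e_i)}\mu_i(\mathcal H_\theta)=\partial_{(k,e_i+c_{k,\theta})}\mu_i(\mathcal H_\theta)\lesssim\partial_{(k,e_i+c_{k,\theta})}\mu_i(\mathcal H_{\theta,k-1}).$$
The pattern $e_i+c_{k,\theta}$ is uniform and independent of $\mathcal H_{\theta,k-1}$. The last term therefore has expectation $\mathbb E\,\mu_i(\mathcal H_{\theta,k})-\mathbb E\,\mu_i(\mathcal H_{\theta,k-1})$. Summing over $k$,
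$$\mathbb E\sum_k\partial_{(k,e_i)}\mu_i(\mathcal H_\theta)\lesssim f_i(\theta)-f_i(\theta-1).$$
Take expectations in (7) with $\mathcal H=\mathcal H_\theta$ and apply Jensen's inequality:
$$\theta KM\gtrsim f_D(\theta)+\sum_{i=1}^D\big(K-f_i(\theta)+f_i(\theta-1)\big)^+ .$$
Add these inequalities for $\theta=1,\dots,\tau$, where $\tau\in[T]$. Since the positive part is subadditive and $f_i(0)\ge0$,
$$KM\binom{\tau+1}2\gtrsim\sum_{\theta=1}^{\tau}f_D(\theta)+\sum_{i=1}^D\big(K\tau-f_i(\tau)\big)^+.\tag{9}$$

We use (9) twice. First, drop its first sum and use $f_i\le f_D$ and $\binom{\tau+1}2\le T^2=D$. This gives
$$f_D(\tau)\gtrsim K\tau-KM\qquad\text{for all }\tau\in[T].\tag{10}$$
Second, take $\tau=T$ in (9), and substitute (10) and $f_i(T)\le iKL$. After division by $K$,
$$M\binom{T+1}2\gtrsim\binom{T+1}2-MT+\sum_{i=1}^D(T-iL)^+.\tag{11}$$

Neither side of (11) depends on $n$ or $R$. Letting $n\to\infty$ and then $R\to\infty$ turns (11) into an exact inequality. Since $D\ge T/L$ and $T\ge L$,
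$$\sum_{i=1}^D(T-iL)^+\ge\int_1^\infty(T-xL)^+\,dx=\frac{(T-L)^2}{2L}.$$
Divide (11) by $\binom{T+1}2$ and let $T\to\infty$. We obtain $M\ge1+1/L$, as required. ∎
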